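\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rw}{\Rightarrow}
\newcommand{\rws}{\Rightarrow^{\ast}}
\newcommand{\conv}{\Leftrightarrow^{\ast}}
\newcommand{\pair}[1]{\langle #1 \rangle}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\inn}{\mathsf{inner}}
\newcommand{\rgt}{\mathsf{right}}

\begin{document}
\title{Finite countermodels vs non-linear rewrite rules in safety verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The finite countermodel method proves that a term-rewriting system cannot lead
from one regular set of terms to another by finding a finite model of a
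first-order formula. We ask for which systems it proves every true statement of
this kind.

We show that this safety problem is undecidable for the single fixed rule
$f(x,x)\to g(x,x)$, and that so is the existence of a finite countermodel.
Undecidability is also the typical case. Fix a signature with a constant and a
symbol of arity at least two, and fix positive numbers of variables and rules.
Then safety is undecidable, and the method incomplete, for all but an
exponentially small fraction of the systems whose rules have sides of size $n$.

For reduced shallow systems, with extensions of the signature allowed, we find
the exact boundary. The method is complete if the system is left-linear, or
right-linear, or confluent with every rule erasing the variables repeated on its
left. In all other cases safety is undecidable.
\end{abstract}

\section{Introduction}

Safety of infinite-state systems is undecidable, so every automated verification
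method fails somewhere. To understand a method one needs to know where it fails,
and whether another method could do better there.

This paper is about verification by \emph{finite countermodels} (FCM). One
describes the steps of a system by first-order axioms, and asks a model finder
for a finite structure in which the axioms hold and no unsafe state is reachable.
The idea comes from the analysis of security protocols \cite{Sel01,GL08}.
Lisitsa \cite{Lis11} applied it to term-rewriting systems (TRS) with regular sets
of initial and unsafe terms, and compared it with tree automata completion
\cite{FGT04}.

Tree automata constructions usually assume that variables are not repeated on the
left, or not repeated on the right. A model finder needs no such assumption. So
we ask: for which systems $\cR$, linear or not, is FCM \emph{complete}, in the
sense that it verifies every pair of regular sets that is safe under $\cR$? It is
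complete when $\cR$ or its inverse preserves regularity. It is incomplete for
systems that simulate a universal machine, and for some other specially chosen
systems \cite{BH08}. Undecidable problems are often easy on almost all inputs
\cite{HM06,Kam11}, so one might expect such failures to be rare.

We show that for non-linear rules they are the norm. The rules need not encode
any computation: it is enough to copy a subterm and to compare two subterms.

\begin{enumerate}
\item Safety is undecidable for the fixed system $\{f(x,x)\to g(x,x)\}$ over the
symbols $f$, $g$ and one constant. So is the existence of a finite countermodel
(Theorem~\ref{th:one}). As a consequence, reachability between two constants is
undecidable for ground systems extended by this one rule
(Corollary~\ref{cor:ground}). This sharpens the undecidability of reachability
for flat systems \cite{Jac03,MOJ06,GH09}.

\item Let a system have a reduced rule that copies a variable and a reduced rule
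that compares one. Then its safety problem is undecidable over some extension of
the signature, except possibly when the system is confluent and the compared
variable is erased (Theorem~\ref{th:reduced}).

\item For reduced shallow systems this is the only obstacle. FCM is complete over
all extensions of the signature exactly when safety is decidable over all of them
(Theorems~\ref{th:complete} and~\ref{th:dichotomy}).

\item Fix a signature with a constant and a symbol of arity at least two, and a
finite non-empty set of variables. A system of large random rules has undecidable
safety over that same signature, with probability exponentially close to one
(Theorem~\ref{th:random}). For random string rules over two or more letters, FCM
is complete with probability exponentially close to one
(Proposition~\ref{prop:strings}).
\end{enumerate}

A small example shows how narrow the boundary is. Consider
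\[
 \mathit{square}(x)\to \mathit{times}(x,x), \qquad \mathit{eq}(x,x)\to \mathit{true}
\]
over a signature that also contains $0$ and $s$. The descendants of the regular
set $\{\mathit{square}(s^n(0))\mid n\ge0\}$ do not form a regular set, and
neither do the ancestors of $\mathit{true}$. Exact tree automata constructions
therefore fail in both directions. Nevertheless, by Theorem~\ref{th:complete},
FCM verifies every safe instance, whatever symbols are added. Now replace the
second rule by $\mathit{eq}(x,x)\to x$. By Theorem~\ref{th:reduced}, once a few
new symbols are added, no algorithm decides safety.

\section{Preliminaries}

We follow \cite{BN98} for term rewriting and \cite{TATA} for tree automata, and
use standard first-order logic.

\subsection{Term-rewriting systems}

A \emph{signature} $\cF$ is a finite set of function symbols containing a
constant. The \emph{size} of a term is its number of symbol occurrences.
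Positions are words over the positive integers, the \emph{depth} of a position is
its length, and $t|_\pi$ is the subterm of $t$ at position $\pi$. A \emph{ground
context} $A$ with $p$ holes has each hole exactly once and no variables. We write
$A[s_1,\dots,s_p]$ or $A[\bar s]$ for the result of filling the holes, and call
the $s_i$ its \emph{arguments}.

A TRS $\cR$ is a finite set of rules $l\to r$, where $l$ is not a variable and
contains all variables of $r$. We write $\rw$ for one rewrite step at any
position, $\rws$ for its reflexive transitive closure, and $\conv$ for the
equivalence it generates, called \emph{convertibility}. If $t\rws u$, then $u$ is
a \emph{reduct} of $t$. The system is \emph{confluent} if any two reducts of a
term have a common reduct. In that case any finitely many convertible terms have
a common reduct.

A rule $l\to r$ \emph{compares} a variable that occurs at least twice in $l$,
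\emph{copies} a variable that occurs at least twice in $r$, and \emph{keeps} a
variable that occurs in $r$. A system is
\begin{itemize}
\item \emph{left-linear} if no rule compares a variable, and \emph{right-linear}
if no rule copies one;
\item \emph{shallow} if variables occur only at depth $0$ or $1$ in both sides of
its rules;
\item \emph{symmetric} if it contains $r\to l$ whenever it contains $l\to r$.
\end{itemize}
A rule $l\to r$ is \emph{reduced} in $\cR$ if no rule of $\cR$ rewrites $r$ and
no other rule of $\cR$ rewrites $l$. The system is \emph{reduced} if all its
rules are. Every terminating confluent system has a reduced one with the same
convertibility and the same normal forms \cite{Met83}. We do not assume
termination.

\subsection{Tree automata and grammars}

A tree automaton $\cA$ has transitions $f(q_1,\dots,q_n)\to q$. We write
$\cL(\cA,q)$ for the set of ground terms it recognizes in state $q$, and
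$\cL(\cA)$ for its language. Such languages are called \emph{regular}. They are
exactly the unions of classes of congruences of finite index on ground terms.

We often describe them by \emph{regular tree grammars}. A production has the form
$X\to t$, where $t$ is built from $\cF$ and nonterminals, and different
occurrences of a nonterminal are expanded independently. The language generated
from $X$ is $\cL(X)$. Grammars can be converted effectively into automata.

\section{Safety via finite countermodels}

\subsection{Basic verification problem}

We study the verification problem of \cite{Lis11} separately for each system
$\cR$ and each signature $\cF$ containing its symbols.

\begin{problem} $\Safe(\cR,\cF)$
\begin{description}
\item[Given:] Tree automata $\cA_I$ and $\cA_U$ over $\cF$, with languages $I$
and $U$.
\item[Question:] Is it true that no term of $I$ has a reduct in $U$?
\end{description}
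\end{problem}

An instance is \emph{safe} if the answer is positive, and \emph{unsafe}
otherwise.

\subsection{Translation and FCM method}

Let $P$ be an instance, with disjoint state sets for the two automata. Take a
binary predicate $R$ and a unary predicate $S_q$ for each state $q$. The set
$\Phi_P$ consists of the universal closures of the following formulae:
\begin{enumerate}
\item $R(l,r)$, for each rule $l\to r$;
\item $R(x,x)$ and $R(x,y)\land R(y,z)\to R(x,z)$;
\item $R(x,y)\to R(f(\dots,x,\dots),f(\dots,y,\dots))$, for each argument place
of each $f\in\cF$;
\item $S_{q_1}(x_1)\land\dots\land S_{q_n}(x_n)\to S_q(f(x_1,\dots,x_n))$, for
each transition $f(q_1,\dots,q_n)\to q$.
\end{enumerate}
Let $\psi_P$ be $\exists x\exists y\bigvee_{q,q'}(S_q(x)\land R(x,y)\land
S_{q'}(y))$, where $q$ and $q'$ range over the final states of $\cA_I$ and
$\cA_U$. A \emph{finite countermodel} for $P$ is a finite model of
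$\Phi_P\cup\{\neg\psi_P\}$. The FCM method searches for one.

A \emph{regular invariant} for $P$ is a regular set that contains $I$, is
disjoint from $U$ and is closed under $\rw$. The next fact is well known in
several forms; compare \cite{Lis11,FT17,KMF21}.

\begin{proposition}\label{prop:inv}
An instance has a finite countermodel if and only if it has a regular invariant.
In that case it is safe.
\end{proposition}

\begin{proof}
In a finite countermodel let $[t]$ be the value of a ground term $t$. By the
axioms, $t\rws u$ implies $R([t],[u])$, and a term recognized in state $q$
satisfies $S_q$. Put $J=\{u\mid R([t],[u])\text{ for some }t\in I\}$. This set
contains $I$, is closed under $\rw$ and misses $U$. It is regular because
membership of $u$ depends only on $[u]$.

Conversely, let $J$ be a regular invariant. Take the quotient of the ground terms
by a congruence of finite index that saturates $J$ and the languages of all
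states. Interpret $S_q$ by the language of $q$. Let $R([s],[t])$ hold if
$C[s]\in J$ implies $C[t]\in J$ for all ground contexts $C$ with one hole. Every
element is the value of a ground term, so $\Phi_P$ holds. The empty context shows
that $\psi_P$ fails. The last claim is clear. \qed
\end{proof}

We say that FCM is \emph{complete} for $(\cR,\cF)$ if every safe instance has a
finite countermodel. Then $\Safe(\cR,\cF)$ is decidable: search in parallel for a
countermodel and for a derivation from $I$ to $U$. Hence undecidability excludes
completeness, for this translation and for any other sound computable one.

\begin{note}
Our set-up differs from \cite{Lis11} in two respects. First, the translation
there uses $R$ for automaton transitions too. This is sound, but it cannot verify
$I=\{a\}$ and $U=\{b\}$ under the rules $c\to a$ and $c\to b$. Second, Theorem~1
there asks only for a regular superset of the reachable terms that misses $U$.
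Closure under rewriting has to be added to its hypothesis, since for every safe
instance the complement of $U$ is such a superset.
\end{note}

\section{Undecidability from copying and comparing}

Here is the idea for the rule $f(x,x)\to g(x,x)$. Write $s\smile s'$ when $s$ and
$s'$ have a common reduct. To apply the rule at the root of $f(s_0,s_1)$ we need
$s_0\smile s_1$, a chain with two members. Now suppose that
$s_0\smile s_1\smile\dots\smile s_N$, where $s_i=g(s_i',s_i'')$ for $i<N$ and
$s_N=f(s_N',s_N'')$. Then
\[
 s_0'\smile\dots\smile s_{N-1}'\smile s_N'\smile s_{N-1}''\smile\dots\smile s_0''.
\]
So one level further down the chain is twice as long. We treat its members as
cells of a tape, whose contents are the states of $\cA_I$. Neighbouring cells
communicate through their common reduct, which is inspected by $\cA_U$.

\subsection{Links}

The following notion isolates what we need from a rule.

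\begin{definition} (Link)
Let $\cG$ be a set of ground terms closed under $\rw$, and let $p\ge1$, $q\ge0$.
A \emph{$(p,q)$-link} on $\cG$ is a pair $(A,B)$ of ground contexts, with $p$ and
$q$ holes, such that for all $\bar s\in\cG^p$ and $\bar t\in\cG^q$ the terms
$A[\bar s]$ and $B[\bar t]$ lie in $\cG$, and:
\begin{description}
\item[(L1)] $A[s,\dots,s]\rw B[s,\dots,s]$ for all $s\in\cG$;
\item[(L2)] every step from $B[\bar t]$ takes place inside an argument, and every
step from $A[\bar s]$ takes place inside an argument or is a step (L1);
\item[(L3)] $A[\bar s]\ne B[\bar t]$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:link}
For a link $(A,B)$ and arguments in $\cG$:
\begin{enumerate}
\item the reducts of $B[\bar t]$ are exactly the terms $B[\bar u]$ with
$t_j\rws u_j$ for all $j$;
\item $A[\bar s]\rws B[\bar u]$ if and only if there is a term $m$ with
$s_i\rws m$ for all $i$ and $m\rws u_j$ for all $j$.
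\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from (L2). By (L2), a derivation from $A[\bar s]$ consists of
steps inside the arguments, possibly followed by one step (L1) and by steps
inside the arguments of $B$. By (L3), the step (L1) occurs if the derivation ends
in $B[\bar u]$. This gives $m$. The converse follows from (L1). \qed
\end{proof}

\subsection{Simulation of Turing machines}

\begin{proposition}\label{prop:sim}
Suppose that on $\cG$ there are a $(p,q)$-link $(A,B)$ with $q\ge2$ and a
$(p',q')$-link $(A',B')$ with $p'\ge2$; they may coincide. Suppose that $\cG$
contains an irreducible term $e$ that is not of the form $B[\bar t]$ with
$\bar t\in\cG^q$. Assume that
\begin{description}
\item[(i)] $q'\ge1$, or
\item[(ii)] $q'=0$, and some $b_0\in\cG$ has reducts $b_1,b_2$ without a common
reduct.
\end{description}
Then from a Turing machine $M$ one can compute an instance of $\Safe(\cR,\cF)$
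that is unsafe if and only if $M$ accepts the blank tape.
\end{proposition}

The proof occupies the rest of this subsection. A \emph{pair} is a term
$B[t_1,\dots,t_q]$ with arguments in $\cG$. Its \emph{first} and \emph{second
components} are $t_1$ and $t_2$. By Lemma~\ref{lem:link}, pairs rewrite
componentwise, and a pair has no common reduct with $e$. We abbreviate
\[
 \pair{s,t}=B[s,t,\dots,t],\qquad A\pair{s}=A[s,\dots,s],
\]
so that $A\pair{s}\rw\pair{s,s}$. We also use these abbreviations in productions,
where the repeated nonterminals are then expanded independently.

\subsubsection{The machine.}
We may assume that $M$ is deterministic, has tape cells $0,1,2,\dots$, starts on
cell $0$ and never moves off the tape. Let $w_k(i)$ be the content of cell $i$ at
time $k$, together with the state if the head is there. It belongs to a finite
alphabet $\Gamma$ with blank $\Box$. We put $w_k(-1)=\Box$. There is a function
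$\varphi:\Gamma^3\to\Gamma$ with
\[
 w_{k+1}(i)=\varphi(w_k(i-1),w_k(i),w_k(i+1)),
\]
and $w_k(i)=\Box$ for $i>k$. We may also assume that $M$ can halt only on cell
$0$, which from then on holds a special symbol $\acc$ or $\rej$. \emph{Row $k$}
consists of the cells $0,\dots,2^k$ at time $k$.

\subsubsection{Messages.}
In case (ii) the terms $b_0,b_1,b_2$ are given. In case (i) put
$\mathbf 0=A\pair{e}$, $\mathbf 1=\pair{e,e}$ and
\[
 b_0=\pair{\mathbf 0,\mathbf 0},\qquad b_1=\pair{\mathbf 1,\mathbf 0},\qquad
 b_2=\pair{\mathbf 0,\mathbf 1}.
\]
Here $\mathbf 0\rw\mathbf 1$, while $\mathbf 1$ is irreducible and differs from
$\mathbf 0$. So in both cases $b_1$ and $b_2$ are reducts of $b_0$, and they have
no common reduct in $\{b_1,b_2\}$.

A \emph{label} is a tuple $(j,a^-,a,a^+)\in\mathbb Z_3\times\Gamma^3$, and $j$ is
its \emph{colour}. The \emph{true label} of cell $i$ in row $k$ is
$(i\bmod 3,\,w_k(i-1),\,w_k(i),\,w_k(i+1))$. A \emph{conflict} is an ordered pair
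of labels
\[
 \bigl((j,a^-,a,a^+),\ (j+1,c^-,c,c^+)\bigr)\quad\text{with}\quad
 (a,a^+)\ne(c^-,c).
\]
Enumerate the conflicts as $\kappa_1,\dots,\kappa_K$, and write
\[
 \mathrm{list}(t_1,\dots,t_K)=\pair{t_1,\pair{t_2,\dots\pair{t_K,e}\dots}}.
\]
The \emph{message} of a label $\lambda$ is the ground term
$\mu(\lambda)=\mathrm{list}(t_1,\dots,t_K)$. Here $t_i$ is $b_1$ if $\lambda$ is
the first member of $\kappa_i$, is $b_2$ if $\lambda$ is the second member, and
is $b_0$ otherwise. Let $W$ be the finite set of lists with all $K$ entries in
$\{b_1,b_2\}$.

\begin{lemma}\label{lem:msg}
Let $\lambda$ and $\lambda'$ have colours $j$ and $j+1$. If $(\lambda,\lambda')$
is not a conflict, then $\mu(\lambda)$ and $\mu(\lambda')$ have a common reduct
in $W$. If it is a conflict, they have no common reduct in $W$, and in case (ii)
none at all.
\end{lemma}

\begin{proof}
The pair $(\lambda',\lambda)$ is not a conflict, because $j+2\ne j$ in
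$\mathbb Z_3$. So the two lists have $b_1$ and $b_2$ in the same place if and
only if $(\lambda,\lambda')$ is a conflict. If there is no such place, rewrite
the entries $b_0$ so that the lists agree and lie in $W$. If there is one, a
common reduct of the lists contains in that place a common reduct of $b_1$ and
$b_2$. \qed
\end{proof}

\subsubsection{The instance.}
Take nonterminals $X(\varepsilon,j,\nu,a)$, where
$\varepsilon\in\{\lft,\inn,\rgt\}$, $j,\nu\in\mathbb Z_3$ and $a\in\Gamma$. Cell
$i$ of row $k$ will be represented by
\[
 X_{k,i}=X(\varepsilon,\ i\bmod 3,\ 2^k\bmod 3,\ w_k(i)),
\]
where $\varepsilon$ is $\lft$ for $i=0$, is $\rgt$ for $i=2^k$, and is $\inn$
otherwise.

The nonterminal $X=X(\varepsilon,j,\nu,a)$ has no productions if
$\varepsilon=\lft$ and $a=\rej$. Otherwise it has the following ones.
\begin{itemize}
\item The \emph{stopping} production $X\to e$, provided that
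$\varepsilon\ne\lft$ or $a=\acc$.
\item One \emph{continuing} production for each label $\lambda=(j,a^-,a,a^+)$
such that $a^-=\Box$ if $\varepsilon=\lft$, and $a^+=\Box$ if
$\varepsilon=\rgt$. With $a'=\varphi(a^-,a,a^+)$, it is
\begin{align*}
X&\to\pair{\mu(\lambda),\pair{X(\lft,j,2\nu,a'),X(\rgt,2\nu-j,2\nu,\Box)}}
   &&(\varepsilon=\lft),\\
X&\to\pair{\mu(\lambda),\pair{X(\inn,j,2\nu,a'),X(\inn,2\nu-j,2\nu,\Box)}}
   &&(\varepsilon=\inn),\\
X&\to\pair{\mu(\lambda),A\pair{X(\inn,j,2\nu,a')}}
   &&(\varepsilon=\rgt).
\end{align*}
\end{itemize}
Let $N=2^k$. Since $N\ge k+1$, all cells beyond $N$ are blank at time $k+1$.
Hence the continuing production of $X_{k,i}$ for the true label $\lambda$ reads
\begin{equation}\label{eq:true}
\begin{aligned}
X_{k,i}&\to\pair{\mu(\lambda),\pair{X_{k+1,i},X_{k+1,2N-i}}}\qquad(i<N),\\
X_{k,N}&\to\pair{\mu(\lambda),A\pair{X_{k+1,N}}}.
\end{aligned}
\end{equation}
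One more nonterminal $V$ has the productions $V\to e$ and
$V\to\pair{w,\pair{V,V}}$ for $w\in W$. The sets $I$ and $U$ are generated by
\[
 A'[X_{0,0},X_{0,1},\dots,X_{0,1}]\qquad\text{and}\qquad B'[V,\dots,V],
\]
respectively. In case (ii), $U$ consists of the single term $B'$. All generated
terms lie in $\cG$.

\begin{lemma}\label{lem:acc}
If $M$ accepts, the instance is unsafe.
\end{lemma}

\begin{proof}
Let $w_T(0)=\acc$. By downward induction on $k\le T$ we define terms
$s_{k,i}\in\cL(X_{k,i})$ for $i\le2^k$, and common reducts $u_{k,i}\in\cL(V)$ of
$s_{k,i}$ and $s_{k,i+1}$ for $i<2^k$. For $k=T$ all of them are $e$.

Let $k<T$ and $N=2^k$, and let $\lambda_i$ be the true label of cell $i$ in row
$k$. Following (\ref{eq:true}), put
\begin{align*}
s_{k,i}&=\pair{\mu(\lambda_i),\pair{s_{k+1,i},s_{k+1,2N-i}}}\qquad(i<N),\\
s_{k,N}&=\pair{\mu(\lambda_N),A\pair{s_{k+1,N}}},\\
u_{k,i}&=\pair{v_i,\pair{u_{k+1,i},u_{k+1,2N-i-1}}}\qquad(i<N).
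\end{align*}
Here $v_i\in W$ is a common reduct of $\mu(\lambda_i)$ and $\mu(\lambda_{i+1})$,
given by Lemma~\ref{lem:msg}. After one step (L1), the term $s_{k,N}$ also has
the form in the first line, with $i=N$. So both $s_{k,i}$ and $s_{k,i+1}$ rewrite
to $u_{k,i}$, componentwise.

Finally, $A'[s_{0,0},s_{0,1},\dots,s_{0,1}]\in I$ rewrites to
$A'[u_{0,0},\dots,u_{0,0}]$, and then to $B'[u_{0,0},\dots,u_{0,0}]\in U$. \qed
\end{proof}

A \emph{realization} of row $k$ is a sequence of terms $s_i\in\cL(X_{k,i})$,
$0\le i\le2^k$, in which every two neighbours $s_i,s_{i+1}$ have a common reduct
$u_i$. In case (i) we require $u_i\in\cL(V)$.

\begin{lemma}\label{lem:step}
If row $k$ has a realization $(s_i)$ and $w_k(0)\ne\acc$, then row $k+1$ has a
realization $(s_i')$ in which $s_0'$ is a proper subterm of $s_0$.
\end{lemma}

\begin{proof}
Let $N=2^k$. The nonterminal $X_{k,0}$ has no stopping production, so $s_0$ is a
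pair. A pair has no common reduct with $e$. Going along the row, we see that
every $s_i$ comes from a continuing production, with some label $\lambda_i$, and
that every $u_i$ is a pair.

The first component of $u_i$ is a common reduct of $\mu(\lambda_i)$ and
$\mu(\lambda_{i+1})$, and in case (i) it lies in $W$. By Lemma~\ref{lem:msg},
$(\lambda_i,\lambda_{i+1})$ is not a conflict. The label $\lambda_i$ has colour
$i\bmod3$ and middle symbol $w_k(i)$, and the outer symbols at the two ends of
the row are blank. Therefore all labels are true, and the productions used are
those in (\ref{eq:true}).

For $i<N$, the second component of $s_i$ is thus a pair. Call its components
$s_i'\in\cL(X_{k+1,i})$ and $s_{2N-i}'\in\cL(X_{k+1,2N-i})$. The second component
of $s_N$ has the form $A[s_N',\dots]$ with $s_N'\in\cL(X_{k+1,N})$.

Fix $i<N$. The second component of $u_i$ is a reduct of the second component of
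$s_i$. So it is a pair, with components $y$ and $z$ such that $s_i'\rws y$ and
$s_{2N-i}'\rws z$. In case (i), $y$ and $z$ lie in $\cL(V)$. This pair is also a
reduct of the second component of $s_{i+1}$. Hence $s_{i+1}'\rws y$ and
$s_{2N-i-1}'\rws z$, by item 1 of Lemma~\ref{lem:link} if $i+1<N$ and by item 2
if $i+1=N$. As $i$ varies, this covers all neighbours in $s_0',\dots,s_{2N}'$.
\qed
\end{proof}

If the instance is unsafe, then Lemma~\ref{lem:link} for the link $(A',B')$ gives
a realization of row $0$. A descending chain of proper subterms is finite, so
Lemma~\ref{lem:step} cannot apply for ever. Thus $w_k(0)=\acc$ for some $k$.
Together with Lemma~\ref{lem:acc}, this proves Proposition~\ref{prop:sim}.

\subsection{A single rule}

Let $\cR_0=\{f(x,x)\to g(x,x)\}$ and $\cF_0=\{f,g,e\}$, where $e$ is a constant.
A step of $\cR_0$ changes one symbol $f$ into $g$ and leaves the shape of the
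term as it is.

\begin{theorem}\label{th:one}
$\Safe(\cR_0,\cF_0)$ is undecidable. It is also undecidable whether an instance
of this problem has a finite countermodel. No computable function of the instance
bounds the size of a smallest countermodel, when there is one.
\end{theorem}

\begin{proof}
The contexts $f(\cdot,\cdot)$ and $g(\cdot,\cdot)$ form a $(2,2)$-link on the set
of all ground terms. Use it for both links in Proposition~\ref{prop:sim}(i). This
proves the first claim.

We show next that the instance has a regular invariant if $M$ rejects. Let
$t^{(d)}$ be the result of replacing all subterms of $t$ at depth $d$ by $e$. If
$t\rw u$, then $t^{(d)}\rw u^{(d)}$ or $t^{(d)}=u^{(d)}$. So the set
\[
 J_d=\{u\mid t^{(d)}\rws u^{(d)}\text{ for some }t\in I\}
\]
contains $I$ and is closed under $\rw$. It is regular, since membership depends
only on $u^{(d)}$.

Call row $k$ \emph{$d$-realizable} if there are $s_i\in\cL(X_{k,i})$ and
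$u_i\in\cL(V)$ such that $u_i^{(d)}$ is a common reduct of $s_i^{(d)}$ and
$s_{i+1}^{(d)}$ for each $i<2^k$. Let $d_0$ exceed by $2$ the depth of every
position in the messages and in the terms of $W$. For $d\ge d_0$, cutting $s_i$
or $u_i$ at depth $d$ preserves its top two levels and its first component. It
cuts the terms $s_i'$, $y$ and $z$ of Lemma~\ref{lem:step} at depth $d-2$. So the
proof of that lemma shows: if row $k$ is $d$-realizable, $d\ge d_0$ and
$w_k(0)\ne\acc$, then row $k+1$ is $(d-2)$-realizable.

Suppose that $M$ rejects at time $T$, and put $d=d_0+2T+1$. If $J_d$ met $U$,
then row $0$ would be $(d-1)$-realizable by Lemma~\ref{lem:link}, and so row $T$
would be $d_0$-realizable. But $X_{T,0}$ has no productions. Hence $J_d$ is a
regular invariant.

By Proposition~\ref{prop:inv}, the instance has a finite countermodel if $M$
rejects, and has none if $M$ accepts. No decidable set separates the rejecting
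machines from the accepting ones, which gives the second claim. A computable
bound would allow an exhaustive search, so the third claim follows. \qed
\end{proof}

The automata can be absorbed into ground rules. Some care is needed, because the
non-linear rule must not compare terms that are only partly generated or already
partly accepted.

\begin{corollary}\label{cor:ground}
It is undecidable, given a finite set $\Delta$ of ground rules and two constants
$a$ and $b$, whether $a\rws b$ in $\Delta\cup\cR_0$.
\end{corollary}

\begin{proof}
Take an instance of $\Safe(\cR_0,\cF_0)$. Describe $I$ and $U$ by grammars with
disjoint nonterminals, start symbols $X_I$ and $X_U$, and productions $X\to e$ or
$X\to h(Y,Z)$ with $h\in\{f,g\}$. Replace each nonterminal $X$ by two new
constants $X^0$ and $X^1$. Replace the productions by $X^i\to e$ and
$X^i\to h(Y^i,Z^{1-i})$, for $i=0,1$. Let $\Delta$ consist of the productions for
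$I$ and the reversed productions for $U$. If the instance is unsafe, then
$X_I^0\rws X_U^0$.

Conversely, consider any derivation from $X_I^0$ to $X_U^0$. The \emph{parity} of
a position is its number of letters $2$, modulo $2$. In every term of the
derivation, a constant $X^i$ occurs only at positions of parity $i$. For the
constants of $I$ this follows by induction from the first term, and for those of
$U$ by induction from the last. Corresponding positions in the two arguments of a
redex $f(s,s)$ have different parities. So such a redex contains no new constant.

It follows that a step of $\cR_0$ or of $U$ followed by a step of $I$, and a step
of $U$ followed by a step of $\cR_0$, act at disjoint positions. They can be
swapped. Repeated swaps give $X_I^0\rws t\rws u\rws X_U^0$, where the three parts
use only the rules of $I$, of $\cR_0$ and of $U$, respectively. The term $t$ has
no constants of $U$, the term $u$ has none of $I$, and both have the same leaves.
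Hence $t\in I$ and $u\in U$. \qed
\end{proof}

\subsection{Reduced rules}

The next theorem puts no restriction on the depth of the rules.

\begin{theorem}\label{th:reduced}
Let $\cR$ be a TRS over $\cF$ with reduced rules $\rho$ and $\rho'$, possibly
equal, such that $\rho$ copies a variable and $\rho'$ compares a variable $x'$.
Suppose that $\rho'$ keeps $x'$, or that $\cR$ is not confluent. Then
$\Safe(\cR,\cF')$ is undecidable for an extension $\cF'$ of $\cF$ by one unary
symbol and finitely many constants.
\end{theorem}

\begin{proof}
Add a unary symbol $\#$, a constant $e$, and a constant $c_y$ for each of the
finitely many variables $y$ used below. Let $\cG$ be the set of all ground terms
over $\cF'$.

Let $l\to r$ be a reduced rule, and let $x$ occur $p\ge1$ times in $l$ and $q$
times in $r$. Obtain $A$ from $l$, and $B$ from $r$, by replacing each occurrence
of $x$ with $\#$ applied to a new hole, and each other variable $y$ with $c_y$.
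We claim that $(A,B)$ is a $(p,q)$-link. Condition (L1) is clear.

Let $\theta$ be the map on ground terms that replaces every maximal subterm with
root $\#$ by $x$, and then every $c_y$ by $y$. Left-hand sides contain no new
symbols, so $\theta$ sends an instance of a left-hand side to an instance of the
same left-hand side. A redex of $A[\bar s]$ outside the arguments stands at a
non-variable position $\pi$ of $l$. Applying $\theta$, we find that $l|_\pi$ is a
redex for the same rule. Since $l\to r$ is reduced, this rule is $l\to r$. By
comparing sizes, $\pi$ is the root. Then all $s_i$ are equal and the step is
(L1). Likewise, a redex of $B[\bar t]$ outside the arguments would make $r$
reducible. This proves (L2). If $A[\bar s]=B[\bar t]$, then $\theta$ gives $l=r$,
and again $r$ would be reducible. This proves (L3).

Apply the claim to $\rho$ with the copied variable, and to $\rho'$ with $x'$. If
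$\rho'$ keeps $x'$, we are in case (i) of Proposition~\ref{prop:sim}. Otherwise
$q'=0$, and some term has two reducts without a common reduct. Replace each
variable $y$ in these three terms by $c_y$. This does not affect rewriting, so we
are in case (ii). \qed
\end{proof}

\section{Completeness for shallow systems}

We now show that for shallow systems the cases left out by
Theorem~\ref{th:reduced} can all be handled by finite countermodels.

\begin{theorem}\label{th:complete}
Let $\cR$ be a shallow TRS over $\cF$. Then FCM is complete for $(\cR,\cF)$, and
so $\Safe(\cR,\cF)$ is decidable, in each of the following cases:
\begin{description}
\item[(a)] $\cR$ is right-linear;
\item[(b)] $\cR$ is left-linear;
\item[(c)] $\cR$ is confluent and no rule keeps a variable that it compares;
\item[(d)] $\cR$ is symmetric.
\end{description}
\end{theorem}

Under a right-linear shallow system the reducts of a regular set form a regular
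set \cite{NT02}. For a safe instance this set is a regular invariant, which
settles (a). Case (b) also follows from \cite{NT02}. In cases (c) and (d)
regularity need not be preserved in either direction. We treat (b), (c) and (d)
together.

Fix a safe instance. Choose a congruence of finite index on ground terms that
saturates the languages of all states of $\cA_I$ and $\cA_U$, and in which every
ground subterm of a rule is alone in its class. Write $h(t)$ for the class of
$t$, and put
\[
 D(t)=\{h(u)\mid t\rws u\}.
\]
Write $t\succeq t'$ if $t\conv t'$ and $D(t)\supseteq D(t')$. This is a preorder
that contains $\rws$.

\begin{lemma}\label{lem:mono}
In cases (b), (c) and (d), if $t_i\succeq t_i'$ for all $i$, then
$f(t_1,\dots,t_n)\succeq f(t_1',\dots,t_n')$, for every $f\in\cF$.
\end{lemma}

\begin{proof}
The two terms are convertible. In case (d) each is then a reduct of the other,
and we are done. In cases (b) and (c) we show that $f(\bar t')\rws u$ implies
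$h(u)\in D(f(\bar t))$. We use induction on the length of the derivation, for all
$f$, $\bar t$ and $\bar t'$ at once.

If the length is zero, choose reducts $s_i$ of $t_i$ with $h(s_i)=h(t_i')$. Then
$f(\bar s)$ is a reduct of $f(\bar t)$ in the class of $u$. If the first step
rewrites some $t_i'$ to $t_i''$, then $t_i\succeq t_i''$, and the induction
hypothesis applies.

Let the first step be $l\sigma'\rw r\sigma'$ at the root. Then
$l=f(a_1,\dots,a_n)$, where each $a_i$ is ground or a variable. We define a
substitution $\sigma$ with $f(\bar t)\rws l\sigma$.
\begin{itemize}
\item If $a_i$ is ground, then $t_i'=a_i$, so $h(a_i)\in D(t_i)$. As $a_i$ is
alone in its class, $t_i\rws a_i$.
\item If $a_i$ is a variable $x$ that occurs once in $l$, put $x\sigma=t_i$. Then
$x\sigma\succeq x\sigma'$.
\item If $x$ occurs several times in $l$, we are in case (c). The corresponding
terms $t_i$ are all convertible to $x\sigma'$, so they have a common reduct. Take
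it as $x\sigma$. This variable does not occur in $r$.
\end{itemize}
Thus $f(\bar t)\rws r\sigma$, and $x\sigma\succeq x\sigma'$ for all variables $x$
of $r$. If $r$ is a variable, then $h(u)\in D(r\sigma')\subseteq D(r\sigma)$.
Otherwise each argument of $r$ is ground or a variable, and the induction
hypothesis for the shorter derivation $r\sigma'\rws u$ gives
$h(u)\in D(r\sigma)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:complete}]
Define the \emph{type} of a ground term by
\[
 \mathrm{tp}(t)=(h(t),D(t),E(t)),\qquad\text{where }
 E(t)=\{(h(s),D(s))\mid s\conv t\}.
\]
There are finitely many types, and $E(t)$ depends only on the convertibility
class of $t$. For each value $E$ that occurs, fix one convertibility class $K_E$
with that value. If $\tau=(c,D,E)$ is the type of some term, then $(c,D)\in E$.
So $K_E$ contains a term of type $\tau$. Fix one and call it $\hat\tau$.

The domain of the countermodel is the set of types of ground terms. Put
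\[
 [f](\tau_1,\dots,\tau_n)=\mathrm{tp}(f(\hat\tau_1,\dots,\hat\tau_n)).
\]
Let $S_q(\tau)$ hold if $\hat\tau$ is recognized in state $q$. Let $R$ hold
between $(c,D,E)$ and $(c',D',E')$ if $E=E'$ and $D\supseteq D'$. Then
\begin{equation}\label{eq:order}
 t\succeq t'\text{ implies }R(\mathrm{tp}(t),\mathrm{tp}(t')),\qquad
 R(\tau,\tau')\text{ implies }\hat\tau\succeq\hat\tau'.
\end{equation}
The second implication holds because $\hat\tau$ and $\hat\tau'$ were chosen in
the same class $K_E$.

We check the axioms. The relation $R$ is reflexive and transitive. The operations
are monotone by (\ref{eq:order}) and Lemma~\ref{lem:mono}. The transition axioms
hold because terms of the same type are recognized in the same states.

For the rule axioms, note first that a ground subterm $a$ of a rule is the only
term of its type. By induction on $a$, its value is $\mathrm{tp}(a)$, and the
chosen term of this type is $a$ itself. Now assign a type $\tau_x$ to each
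variable $x$, and put $x\sigma=\hat\tau_x$. Since the rule $l\to r$ is shallow,
the values of $l$ and $r$ are $\mathrm{tp}(l\sigma)$ and $\mathrm{tp}(r\sigma)$.
They are related by $R$, because $l\sigma\rw r\sigma$.

Finally, suppose that $\tau$ and $\tau'$ witness $\psi_P$. Then $\hat\tau\in I$,
$\hat\tau'\in U$ and $\hat\tau\succeq\hat\tau'$. So $\hat\tau$ has a reduct in
the class $h(\hat\tau')$, which is contained in $U$. This contradicts safety.
\qed
\end{proof}

\begin{theorem}\label{th:dichotomy}
For a reduced shallow TRS $\cR$ over $\cF$ the following are equivalent.
\begin{enumerate}
\item FCM is complete for $(\cR,\cF')$ for every signature $\cF'\supseteq\cF$.
\item $\Safe(\cR,\cF')$ is decidable for every signature $\cF'\supseteq\cF$.
\item $\cR$ is left-linear, or right-linear, or confluent with no rule keeping a
variable that it compares.
\end{enumerate}
\end{theorem}

\begin{proof}
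We have seen that 1 implies 2. If 3 fails, then some rule copies a variable and
some rule compares one. Moreover, either some rule keeps a variable that it
compares, or $\cR$ is not confluent. So 2 fails by Theorem~\ref{th:reduced}.
Confluence is preserved when new function symbols are added \cite{Toy87}. Hence
3 implies 1 by Theorem~\ref{th:complete}. \qed
\end{proof}

\begin{example}
FCM is complete, over every signature, for each of the rules
$\mathit{square}(x)\to\mathit{times}(x,x)$ and $\mathit{eq}(x,x)\to x$ taken
alone. They share no symbols, yet their union has undecidable safety over a
suitable signature. So neither completeness nor decidability is preserved by
disjoint unions. Adding a rule can also help: by Theorem~\ref{th:complete}(d),
FCM is complete for $\cR_0\cup\{g(x,x)\to f(x,x)\}$.
\end{example}

\section{Random systems}

\subsection{Terms}

In this subsection no symbols are added to the signature.

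\begin{theorem}\label{th:random}
Let $\cF$ contain a constant and a symbol of arity at least two, and fix a finite
non-empty set of variables. There is $c>0$ such that the following holds for all
sufficiently large $n$ for which terms of size $n$ exist, and for all $k$ with
$1\le k\le2^{cn}$. Choose $l_1,r_1,\dots,l_k,r_k$ independently and uniformly
among the terms of size $n$. With probability at least $1-2^{-cn}$, the rules
$l_j\to r_j$ form a TRS $\cR$ for which $\Safe(\cR,\cF)$ is undecidable, and
hence FCM is incomplete.
\end{theorem}

Say that a term $l$ \emph{fits} a ground term $t$ if, at every non-variable
position of $l$, the term $t$ has the same symbol as $l$. A term fits all its
ground instances.

\begin{lemma}\label{lem:prob}
Let $l$ be uniform among the terms of size $n$. There is $\eta>0$, depending only
on $\cF$ and the set of variables, such that:
\begin{enumerate}
\item $l$ fits a given ground term $t$ with probability $O(n^{3/2}(1-\eta)^n)$,
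uniformly in $t$;
\item a given term $s$ of size $m$ fails to be a subterm of $l$ with probability
$O(n^{3/2}(1-\eta^m)^{\lfloor n/m\rfloor})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $n$ symbols independently from $\cF$ and the variables, giving a symbol of
arity $i$ a probability proportional to $z^i$. Choose $z>0$ so that the mean
arity is $1$, and let $\eta$ be the least probability of a symbol. The arities in
a term of size $n$ add up to $n-1$. So, conditioned on spelling a term in prefix
notation, the sequence is uniform among the terms of size $n$. The probability of
this condition is the probability that a critical Galton--Watson tree, with
bounded non-constant offspring, has $n$ nodes. It is $\Theta(n^{-3/2})$ along the
$n$ for which it is non-zero \cite{Jan12}. It remains to bound the unconditioned
probabilities.

For item 1, read the symbols in order. As long as the term is unfinished and fits
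$t$, the next symbol fills a position of $t$ determined by the earlier symbols.
It must be a variable or the symbol of $t$ at that position. As $\cF$ has at
least two symbols, this has probability at most $1-\eta$ at each step.

For item 2, cut the sequence into $\lfloor n/m\rfloor$ disjoint blocks of length
$m$. Each spells $s$ with probability at least $\eta^m$, independently, and such
a block is an occurrence of $s$ as a subterm. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:random}]
Fix a constant $a$, a symbol $f$ of arity at least two, and a variable $x$. In
place of the new symbol $\#$ we use the comb
\[
 C[\,\cdot\,]=f(f(\dots f(\,\cdot\,,a,\dots,a)\dots),a,\dots,a),
\]
whose hole is at position $1^n$. Put $e=C[a]$ and
$o=f(a,f(a,\dots,a),a,\dots,a)$, with the inner $f$ as the second argument.

Obtain $A$ from $C[l_1]$, and $B$ from $C[r_1]$, by replacing the occurrences of
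$x$ with distinct holes and all other variables with $e$. Put
$A^\circ=A[e,\dots,e]$ and $B^\circ=B[e,\dots,e]$. Consider the following events.
\begin{description}
\item[(E1)] Every $l_j$ contains all variables, $l_1$ contains $o$, and both
$l_1$ and $r_1$ contain $f(x,\dots,x)$.
\item[(E2)] No $l_j$ fits a subterm of $B^\circ$, and no $l_j$ with $j\ge2$ fits
a subterm of $A^\circ$.
\end{description}
The terms $A^\circ$ and $B^\circ$ have $O(n^2)$ subterms, and they depend only on
$l_1$ and on $r_1$, respectively. By Lemma~\ref{lem:prob}, the probability that
(E1) or (E2) fails is at most $k\,2^{-\delta n}$ for some fixed $\delta>0$ and
all large $n$. Take $c=\delta/2$. From now on assume (E1), (E2) and $n>2$. By
(E1), the rules form a TRS, and each of $A$ and $B$ has at least two holes.

We first show that $l_1$ fits $A^\circ|_\pi$ only for $\pi=1^n$. Let $O$ be the
non-empty set of positions at which $o$ occurs in $l_1$. The term $o$ is not
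rooted on a comb, because its second argument is not $a$. It is also too small to
contain $e$. So the positions of $o$ in $A^\circ$ are exactly those in $1^nO$. If
$l_1$ fits $A^\circ|_\pi$, then $\pi O\subseteq1^nO$. A longest element of $O$
gives $|\pi|\le n$, and a shortest one gives $|\pi|\ge n$. Hence $\pi=1^n$.

Let $\cG$ be the least set that contains $e$ and is closed under filling the
holes of $A$ and of $B$. Every member of $\cG$ has the form $C[t]$, so it agrees
with $e$ at all depths less than $n$. All positions of $l_j$ have depth less than
$n$. So if $\bar s$ is a tuple over $\cG$, and $l_j$ fits $A[\bar s]|_\pi$ for a
position $\pi$ outside the arguments, then $l_j$ fits $A^\circ|_\pi$. The same
holds for $B$.

By (E2), $B[\bar t]$ therefore has no redex outside its arguments. The only
possible redex of $A[\bar s]$ outside its arguments is at $1^n$, for the rule
$l_1\to r_1$. It is present exactly when all $s_i$ are equal, and contracting it
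gives $B[s_1,\dots,s_1]$. This proves (L1) and (L2). If $A[\bar s]=B[\bar t]$,
then $l_1$ would fit $B^\circ|_{1^n}$, contrary to (E2). This proves (L3).

The term $e$ is a subterm of $B^\circ$, so it is irreducible by (E2). It differs
from every $B[\bar t]$ at position $1^n$. By induction on terms, using (L2),
$\cG$ is closed under $\rw$. Now apply Proposition~\ref{prop:sim}(i), with
$(A,B)$ as both links. \qed
\end{proof}

\subsection{Strings}

Without a branching symbol the situation is reversed. Regard a word $u$ over an
alphabet of unary symbols as the term $u(x)$.

\begin{proposition}\label{prop:strings}
Let $\cF$ consist of a constant and at least two unary symbols, and let
$1\le k\le2^{n/20}$. Choose the sides of $k$ rules $u_j(x)\to v_j(x)$
independently and uniformly among the words of length $n$. With probability at
least $1-n^22^{-n/10}$, FCM is complete for the resulting system over $\cF$.
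\end{proposition}

\begin{proof}
Except with probability at most $k^2n^22^{-n/5}$, every common factor of a
left-hand side and a right-hand side is shorter than $n/5$. Assume this.

In a derivation, call the surviving letters of an inserted right-hand side a
\emph{block}. We claim that each block is contiguous, has lost fewer than $n/5$
letters at each end, and touches another block at each end where it has lost
letters. Suppose that this holds before a step. Blocks are then longer than
$3n/5$, and the redex shares fewer than $n/5$ letters with each of them. So the
redex neither contains a block nor lies inside one. It cannot cover an end at
which a block touches another block, since it would then overlap the latter by at
least $n/5$ letters. Thus it shortens at most two blocks, at ends that were
intact, and these ends then touch the new block. This proves the claim. It also
shows that every redex contains a letter of the original word.

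Give the original letters height $0$, and give inserted letters a height one more
than the least height in the redex. We have shown that no height exceeds $1$.
Systems in which these heights are bounded are called \emph{match-bounded}, and
they preserve regularity \cite{GHW04}. So for a safe instance the reducts of $I$
form a regular invariant. \qed
\end{proof}

\section{Discussion and related work}

Finite countermodels were proposed for security protocols by Selinger
\cite{Sel01} and developed by Goubault-Larrecq \cite{GL08}. They were applied to
term rewriting in \cite{Lis11}, and to programs over algebraic data types in
\cite{KMF21}. Boichut and H\'eam \cite{BH08} showed that a safe instance may have
no regular invariant. Felgenhauer and Thiemann \cite{FT17} characterized closure
of a regular set under rewriting, including non-left-linear rules. Genet
\cite{Gen18} proved that, for left-linear systems, completion with suitable
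equations is as strong as regular invariants. The completeness results among
these are relative to the existence of an invariant. Theorem~\ref{th:complete}
shows that one exists for every safe instance.

The closest undecidability results concern reachability for flat systems, whose
sides have depth at most one. They are due to Jacquemard \cite{Jac03}, to
Mitsuhashi, Oyamaguchi and Jacquemard \cite{MOJ06}, and to Godoy and Hern\'andez
\cite{GH09}. Those reductions use many non-ground rules, built from an instance
of Post's problem. Corollary~\ref{cor:ground} needs one fixed non-ground rule.
Dauchet \cite{Dau92} simulates a Turing machine by a single left-linear rule,
which encodes the machine. The rule $\cR_0$ encodes nothing, and its derivations
are no longer than the size of the initial term. This is why the argument carries
over to reduced and to random rules. Simulating a tape by a line of finite-state
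processes is familiar from parameterized verification \cite{AK86}. The new step
here is to obtain such a line by repeatedly doubling a chain of common reducts.

On the positive side, tree automata with equality tests between siblings have a
decidable emptiness problem \cite{BT92}. Gasc\'on, Godoy and Jacquemard
\cite{GGJ09} showed that they recognize the \emph{innermost} reducts of a regular
set under any shallow system. So Theorem~\ref{th:one} depends on the strategy
being unrestricted. Decision procedures for shallow equational theories, related
to Theorem~\ref{th:complete}(d), appear in \cite{CHJ94,BCGJV13}. Our countermodel
computes with chosen representatives. This device is borrowed from the
reflections of Barto, Opr\v{s}al and Pinsker \cite{BOP18}, which preserve
identities of height one. The third component of a type is what makes it respect
the direction of rewriting.

Hamkins and Miasnikov \cite{HM06} proved that halting is decidable for almost all
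Turing machines with a one-way tape. Kambites \cite{Kam11} used small overlaps to
solve the word problem for almost all monoid presentations.
Proposition~\ref{prop:strings} is a simple combination of the small overlap idea
with \cite{GHW04}. Theorem~\ref{th:random} shows that this picture does not
extend to regular safety for terms.

Our results leave several cases open. Theorem~\ref{th:dichotomy} does not
classify shallow systems that are not reduced, or systems over a fixed signature.
In Theorem~\ref{th:random} the set of variables is fixed, which makes large rules
non-linear. We do not know what happens for random linear term rules, or for
random equations used in both directions. Finally, the automata in our reductions
are designed for the purpose. The results say nothing about how often FCM
succeeds on the specifications met in practice.

\end{document}
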